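\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nred}{N_{\mathrm{red}}}
\newcommand{\Nchip}{N_{\mathrm{chip}}}
\newcommand{\Hred}{H_{\mathrm{red}}}

\begin{document}

\title{The Limit of Pairwise Spin Elimination on Cubic Graphs,\\
and an Exact Reduction Below It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exact reduction lets an Ising solver accept a problem with more spins
than it can hold. Berloff proved that a zero-field pairwise model on a
connected cubic graph with $N>4$ vertices can be reduced to at most
$2N/3$ spins, with pairwise interactions, no fields, degree at most six
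and no growth in the number of couplings. We lower the bound to $5N/8$
with the same four guarantees, and prove that this is the exact limit of
elimination. For every $N$ divisible by eight, there is a model in which
eliminating any set of spins creates higher-order terms, unless at least
$5N/8$ spins or at most four spins remain. We then go below this limit by
replacing small groups of spins with single auxiliary spins. A
polynomial-time algorithm reduces every connected cubic model exactly to a
zero-field pairwise model with at most $(13N+3)/21$ spins, degree at most
fifteen and at most $9N/4$ couplings. Its main ingredient is a new bound
for independent sets: a connected graph with $n$ vertices, maximum degree
three and girth at least six has one of size at least $(8n-3)/21$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $G$ be a simple graph on $N$ vertices, with a spin $s_i\in\{-1,+1\}$
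at each vertex and a real coupling $J_{ij}$ on each edge. The zero-field
Ising problem is to minimize
\begin{equation}
\label{eq:H}
H(\bs)=\sum_{ij\in E(G)}J_{ij}s_is_j .
\end{equation}
This is weighted Max-Cut, and it is NP-hard even when $G$ is cubic, that
is, when all degrees equal three~\cite{yannakakis}. We call a graph
subcubic if all degrees are at most three. We call a Hamiltonian
\emph{pairwise} if it consists of a constant and multiples of products
$s_is_j$; throughout the paper this word excludes local fields.

Suppose that a solver accepts pairwise Hamiltonians on at most $\Nchip$
spins. To give it a larger problem, one can choose a set $E$ of spins,
keep the complement $R$, and form
\begin{equation}
\label{eq:elim}
H^{\setminus E}(\bs_R)=\min_{\bs_E}H(\bs_E,\bs_R).
\end{equation}
This operation, called elimination, leaves the minimum unchanged. The
function $H^{\setminus E}$ has a unique expansion in products of distinct
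spins, its Walsh expansion. In general the expansion contains products of
four or more spins, which the solver cannot accept.

Berloff~\cite{berloff} showed that a third of the spins can always be
eliminated without such terms when $G$ is connected and cubic and $N>4$.
The result is pairwise, has degree at most six, and has at most $3N/2$
couplings. The proof takes a largest colour class from Brooks' theorem and
applies the star--triangle rule to each of its spins. One third is the
most that an independent set can guarantee, since a cubic graph may be
covered by disjoint triangles.

The local operations that we use are known. The star--triangle rule is a
standard tool for dilute spin glasses~\cite{boettcher}. Replacing a
subgraph behind a separator of at most three vertices is established for
Max-Cut and for signed graphs~\cite{barahona,huffner,charfreitag}. Dattani
and Chau~\cite{dattani} proved that one auxiliary variable suffices to
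make any function of four Boolean variables quadratic. These results
describe single steps, and do not say how many spins can be saved on every
input.

Such a count depends on the size of independent sets. For triangle-free
subcubic graphs, Staton~\cite{staton} proved the ratio $5/14$, and
Fraughnaugh and Locke~\cite{fraughnaugh} raised it to $11/30$, up to an
additive constant, for connected graphs. Cames van Batenburg, Goedgebeur
and Joret~\cite{cgj} obtained $3/8$ when six particular subgraphs are
absent. Their theorem also gives $3/8$ for girth at least six, improving a
bound of Pirot and Sereni~\cite{pirot}. We know of no better earlier bound
at that girth.

We consider three questions. Can more than a third of the spins be
eliminated under the same guarantees? What is the best possible fraction?
Can an exact reduction of another kind do better than elimination?

We show that three-eighths of the spins can always be eliminated
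(Proposition~\ref{prop:five-eighths}). This is a short deduction
from~\cite{cgj}, once small groups of spins are removed together. We then
prove that no larger fraction can be guaranteed, even if the eliminated
set depends on the couplings and higher-order terms are allowed to cancel
(Corollary~\ref{cor:sharp}). Finally, we give a polynomial-time reduction
with auxiliary spins that leaves at most $(13N+3)/21$ spins in total
(Proposition~\ref{prop:main}). For this the ratio $3/8$ at girth six is
not enough, and we improve it to $8/21$ for connected graphs, up to an
additive constant (Proposition~\ref{prop:girth}). The last two results do
not use~\cite{cgj}.

The Results give the replacement rules and the three spin bounds. The
Discussion compares their costs and states what remains open. The Methods
contain the proof of the independent-set bound.

\section{Results}
\label{sec:results}

\subsection{Exact replacement of blocks}
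\label{sec:blocks}

\emph{Blocks and their energy tables.}
For a vertex set $X$, let $\partial X$ be the set of vertices outside $X$
that have a neighbour in $X$. A \emph{block} is a nonempty vertex set that
induces a connected subgraph. A family of blocks is \emph{separated} if
its members are disjoint and no edge joins two of them. For a block $B$,
let $f_B(\bs_{\partial B})$ be the minimum over $\bs_B$ of the sum of all
terms of $H$ that contain a spin of $B$.

Let $E$ be the union of a separated family. No term of $H$ meets two
blocks, so
\begin{equation}
\label{eq:split}
H^{\setminus E}(\bs_R)=H_R(\bs_R)+\sum_B f_B(\bs_{\partial B}),
\end{equation}
where $H_R$ collects the terms inside $R$. Each $f_B$ is \emph{even}: it
is unchanged when all its arguments are reversed. Its Walsh expansion
therefore has only terms of even order. In particular, $f_B$ is pairwise
whenever $|\partial B|\leq3$.

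\emph{Blocks with four or five neighbours.}
These blocks can produce four-spin terms, all of which can be absorbed by
one new spin. After one of the five spins is fixed, the next statement is
the theorem of Dattani and Chau~\cite{dattani}. We include a short proof
that gives a single formula for the new couplings.

\begin{proposition}[One auxiliary spin for five neighbours]
\label{prop:aux}
Let $f$ be an even function of $t\leq5$ spins. There are a pairwise
Hamiltonian $q$ and real numbers $w_1,\ldots,w_t$ such that
\begin{equation}
\label{eq:aux}
f(\bs)=\min_{y\in\{-1,+1\}}\Big[q(\bs)+y\sum_{i=1}^t w_is_i\Big].
\end{equation}
\end{proposition}

\begin{proof}
We may take $t=5$: for smaller $t$, add dummy arguments and set them equal
to $s_1$ at the end. Let $c_i$ be the Walsh coefficient of
$\prod_{j\ne i}s_j$ in $f$. Reversing two variables $s_j,s_k$ changes the
signs of $c_j$ and $c_k$ and of no other $c_i$. After such changes of
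variable, all $c_i$ are nonnegative except possibly one of least absolute
value. Hence $c_i+c_j\geq0$ whenever $i\neq j$. Put
\begin{equation}
C=\sum_i c_i,\qquad w_i=2(C-c_i),\qquad W=\sum_iw_i=8C .
\end{equation}
Then $w_i\geq0$, and $w_i+w_j=4C-2(c_i+c_j)\leq W/2$ for $i\ne j$. The
minority spins of any configuration thus carry at most half of the weight.
It follows that $|\sum_iw_is_i|=M(\bs)\sum_iw_is_i$, where $M$ is the
majority function,
\begin{equation}
M(\bs)=\frac38\sum_is_i-\frac18\sum_{i<j<k}s_is_js_k
+\frac38\,s_1s_2s_3s_4s_5 .
\end{equation}
The coefficient of $\prod_{j\ne i}s_j$ in $-|\sum_jw_js_j|$ is therefore
\[
\frac{W-w_i}{8}-\frac{3w_i}{8}=C-\frac{w_i}{2}=c_i .
\]
So $q=f+|\sum_jw_js_j|$ is even and has no four-spin terms. It is
pairwise, and Eq.~\eqref{eq:aux} holds.
\end{proof}

\emph{The reduced model.}
Take a separated family in which every block has at most five neighbours.
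In Eq.~\eqref{eq:split}, keep $f_B$ when $|\partial B|\leq3$. Otherwise,
replace it by the bracket in Eq.~\eqref{eq:aux}, with a new spin $y_B$.
This defines a pairwise Hamiltonian $\Hred(\bs_R,\by)$. Its spin count
$\Nred$ includes the auxiliary spins, so a block \emph{saves} $|B|$ spins
in the first case and $|B|-1$ in the second. For each block and each
configuration of its neighbours, store one minimizing configuration of the
block. Let $\mathcal L(\bs_R)$ be the full configuration read from these
tables.

\begin{corollary}[Exactness and recovery]
\label{cor:recovery}
For every configuration $(\bs_R,\by)$ of the reduced model,
\begin{equation}
\label{eq:recovery}
H(\mathcal L(\bs_R))=H^{\setminus E}(\bs_R)
=\min_{\by'}\Hred(\bs_R,\by')\leq\Hred(\bs_R,\by).
\end{equation}
Hence $\min\Hred=\min H$, and $\mathcal L$ takes each ground state of
$\Hred$ to a ground state of $H$.
\end{corollary}

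\begin{proof}
The stored configurations attain every $f_B$ in Eq.~\eqref{eq:split},
which gives the first equality. Each $y_B$ occurs only in the terms of its
own block, so Proposition~\ref{prop:aux} gives the second. Minimizing over
$\bs_R$ proves the last sentence.
\end{proof}

\subsection{Eliminating three-eighths of the spins}
\label{sec:five-eighths}

We use the following theorem of Cames van Batenburg, Goedgebeur and
Joret~\cite[Theorem~7 and Table~1]{cgj}. There is a family $\mathcal F$ of
six connected graphs such that every triangle-free subcubic graph on $n$
vertices with no subgraph in $\mathcal F$ has an independent set of size
at least $3n/8$. Each member of $\mathcal F$ has between $11$ and $22$
vertices, all of degree three except for at most one of degree two.

Every obstruction in this theorem, including the triangle, has at most
three neighbours in a subcubic graph. It can therefore be eliminated as a
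whole.

\begin{proposition}[Spin and interaction bounds for elimination]
\label{prop:five-eighths}
Every subcubic graph $G$ on $N$ vertices has a separated family of blocks,
each with at most $22$ vertices and at most three neighbours, that covers
at least $3N/8$ vertices. For any couplings on $G$, eliminating these
blocks in any order leaves
\begin{equation}
\Nred\leq\left\lfloor\frac{5N}{8}\right\rfloor
\end{equation}
spins. After each block, the Hamiltonian is pairwise, has degree at most
six, and has no more couplings than $H$. Given the family, the reduced
model and the recovery tables take $\mathcal O(N)$ arithmetic operations
and space.
\end{proposition}

\begin{proof}
Start with $\Gamma=G$; the symbol $\partial$ always refers to $G$. While
$\Gamma$ contains a triangle or a member of $\mathcal F$ as a subgraph,
take its vertex set as a block $B$ and delete from $\Gamma$ all vertices
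of $B\cup\partial B$ that are still present. At most three edges of $G$
leave a triangle, and at most one leaves a member of $\mathcal F$. Thus
$|\partial B|\leq3\leq|B|$, and $B$ contains at least half of the vertices
deleted in this step.

When the process stops, the cited theorem gives an independent set
containing at least three-eighths of the vertices of $\Gamma$. Make each
of its vertices a block. The blocks now cover at least $3N/8$ vertices.
They are separated, because $\Gamma$ is always an induced subgraph that
avoids the earlier blocks and their neighbours.

Eliminating a block with $t\leq3$ neighbours changes no term that meets
another block. It removes at least $t$ couplings and adds a pairwise
function with at most $\binom t2\leq t$ couplings. Each neighbour loses at
least one coupling and gains at most two. A spin is adjacent to at most
three blocks, so its degree never exceeds six. All tables have bounded
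size, which gives the cost.
\end{proof}

A budget of $\Nchip$ spins therefore admits every cubic model with
$N\leq8\Nchip/5$. The guaranteed gain in input size rises from $50\%$ to
$60\%$. For the $16$-spin example in~\cite{berloff}, the guaranteed input
size rises from $24$ to $26$, since $\lfloor5\cdot26/8\rfloor=16$.

\subsection{Where pairwise elimination stops}
\label{sec:limit}

A block with many neighbours need not create higher-order terms, because
coefficients can vanish or cancel. A lower bound on the spin count must
exclude this. We do so for cubic graphs with the following property:
\begin{equation}
\label{eq:cuts}
\text{at least four edges leave every set $X$ with }2\leq|X|\leq N-2 .
\end{equation}
Such a graph is connected.

\begin{proposition}[Only independent sets can be eliminated]
\label{prop:rigid}
Let $G$ be a cubic graph satisfying Eq.~\eqref{eq:cuts}. Let its couplings
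lie in $(-4,-3)$ and be linearly independent over $\mathbb Q$. If
$|R|\geq5$ and $H^{\setminus E}$ is pairwise, then $E$ is an independent
set.
\end{proposition}

\begin{proof}
\emph{Each edge gives a pairwise function.}
For $\bx\in\{-1,+1\}^R$, let $\sigma(\bx)$ minimize $H$ among the
configurations that equal $\bx$ on $R$. By linear independence, two
configurations of equal energy have the same product on every edge. Since
$G$ is connected, $\sigma(\bx)$ is unique, and so
$\sigma(-\bx)=-\sigma(\bx)$. The functions $g_{uv}=\sigma_u\sigma_v$ are
even and satisfy
\[
H^{\setminus E}=\sum_{uv\in E(G)}J_{uv}\,g_{uv}.
\]
They take the values $\pm1$, so their Walsh coefficients are rational. By
linear independence again, a coefficient of $H^{\setminus E}$ vanishes
only if it vanishes in every $g_{uv}$. Thus every $g_{uv}$ is pairwise.

\emph{Adjacent eliminated spins always agree.}
Let $\one$ be the all-plus configuration on $R$, and let $\one^a$ be the
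same configuration with the spin $a\in R$ reversed. We claim that
\begin{equation}
\label{eq:stable}
\sigma_u(\one)=\sigma_u(\one^a)=+1\qquad(u\in E,\ a\in R).
\end{equation}
All couplings are negative, so minimizing $H$ means minimizing the sum of
$|J_{uv}|$ over the edges that leave the set $X$ of minus spins. For
$\one$ the best choice is $X=\emptyset$. For $\one^a$, the choice
$X=\{a\}$ costs less than $12$. Every other choice has
$2\leq|X|\leq N-4$, and costs more than $12$ by Eq.~\eqref{eq:cuts}. This
proves Eq.~\eqref{eq:stable}.

Now let $uv$ be an edge inside $E$, and write
$g_{uv}=\gamma+\sum_{\{a,b\}}\gamma_{ab}x_ax_b$. From
$g_{uv}(\one)=g_{uv}(\one^a)$ we obtain $\sum_{b\ne a}\gamma_{ab}=0$ for
every $a$. The $\gamma_{ab}$ therefore sum to zero, and
$\gamma=g_{uv}(\one)=1$. But $\gamma$ is the mean of the $\pm1$-valued
function $g_{uv}$, so $g_{uv}$ is identically one.

\emph{Each component has at most three neighbours.}
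Let $B$ be a component of the subgraph induced by $E$. By the previous
step, all $\sigma_u$ with $u\in B$ equal one odd function $\varphi$. A
linear function with values $\pm1$ has the form $\pm x_a$, as one sees by
squaring it. Equation~\eqref{eq:stable} excludes this form, so $\varphi$
has a nonzero Walsh coefficient on some set $U$ with $|U|\geq3$. For each
$a\in\partial B$, the function $x_a\varphi$ is one of the $g_{uv}$ and is
pairwise. It has a nonzero coefficient on the symmetric difference of $U$
and $\{a\}$. This forces $|U|=3$ and $a\in U$. Hence $|\partial B|\leq3$.

\emph{Each component is a single vertex.}
Let $X$ consist of $B$ and those vertices of $\partial B$ that have at
least two neighbours in $B$. A vertex of $\partial B\cap X$ has at most
one edge leaving $X$, and a vertex of $\partial B\setminus X$ has exactly
one edge to $B$. These account for all edges leaving $X$, so there are at
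most three. The complement of $X$ contains $R\setminus\partial B$, which
has at least two vertices. Equation~\eqref{eq:cuts} now gives $|X|=1$.
\end{proof}

It remains to find graphs that satisfy Eq.~\eqref{eq:cuts} and have small
independent sets. We use a ring of copies of the eight-vertex graph called
$B_8$ in~\cite{cgj}, which already appears in the constructions
of~\cite{fraughnaugh}.

\begin{corollary}[The fraction $5/8$ is optimal for elimination]
\label{cor:sharp}
For every positive $N$ divisible by eight, there is a model on a connected
cubic graph with $N$ vertices for which $H^{\setminus E}$ is not pairwise
whenever $5\leq|R|<5N/8$.
\end{corollary}

\begin{proof}
Write $N=8r$. Take two disjoint cycles $u_0u_1\cdots u_{4r-1}$ and
$v_0v_1\cdots v_{4r-1}$. For each $i$ divisible by four, add the matching
edges
\[
u_iv_i,\qquad u_{i+1}v_{i+2},\qquad v_{i+1}u_{i+2},\qquad u_{i+3}v_{i+3}.
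\]
We check Eq.~\eqref{eq:cuts}. A set $X$ that splits both cycles cuts at
least four edges. Otherwise, after taking the complement if necessary, $X$
lies within one cycle. If it is the whole cycle, it cuts $4r$ matching
edges. If not, it cuts $|X|\geq2$ matching edges and at least two cycle
edges.

Consider an independent set within the eight vertices of indices
$i,\ldots,i+3$. It has at most one vertex on each of the edges $u_iv_i$
and $u_{i+3}v_{i+3}$. The four middle vertices form a $4$-cycle whose
independent pairs are $\{u_{i+1},v_{i+1}\}$ and $\{u_{i+2},v_{i+2}\}$.
Either pair excludes both ends of one of those two edges. The set thus has
at most three of the eight vertices, and every independent set of the
graph has size at most $3N/8$. Now apply Proposition~\ref{prop:rigid}.
\end{proof}

Some lower limit on $|R|$ is needed here, since keeping only three spins
always gives a pairwise function. Computing $H^{\setminus E}$ with
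$|R|\leq4$ amounts to solving the original problem. Irrational couplings
are not needed. The conclusion asks only that finitely many Walsh
coefficients be nonzero, and these depend continuously on the couplings.
It therefore holds for nearby rational couplings too.

\subsection{Fewer spins through auxiliary spins}
\label{sec:beyond}

Corollary~\ref{cor:sharp} concerns reduced models whose spins all come
from the input. With an auxiliary spin, a $5$-cycle saves four spins,
although it contains only two independent vertices. Cycles of length at
most five thus become helpful, and the difficulty moves to graphs without
them. For those graphs we prove the following bound in
Section~\ref{sec:methods}. Forests count as having infinite girth.

\begin{proposition}[Independent sets at girth six]
\label{prop:girth}
Let $\Gamma$ be a connected subcubic graph of girth at least six, with $n$
vertices and $m$ edges. One can find in polynomial time an independent set
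$I$ such that
\begin{equation}
|I|\geq\frac{11n-2m}{21}\geq\frac{8n}{21}
\quad\text{if $\Gamma$ is not cubic},
\qquad
|I|\geq\frac{8n-3}{21}
\quad\text{if $\Gamma$ is cubic}.
\end{equation}
\end{proposition}

\begin{proposition}[Exact reduction below the elimination limit]
\label{prop:main}
Let $G$ be a connected subcubic graph on $N$ vertices. One can find in
polynomial time a separated family of blocks, each with at most five
vertices and at most five neighbours, with the following property. For any
couplings on $G$, the pairwise Hamiltonian $\Hred$ satisfies
Eq.~\eqref{eq:recovery} and has
\begin{equation}
\label{eq:main}
\Nred\leq\left\lfloor\frac{13N+3}{21}\right\rfloor
\end{equation}
spins, degree at most fifteen, and at most $9N/4$ couplings. Given the
family, the reduced model and the recovery tables take $\mathcal O(N)$
arithmetic operations and space.

If $G$ has no cycle of length four or five, then no auxiliary spin is
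used, the degree is at most six, and the number of couplings does not
increase.
\end{proposition}

\begin{proof}
Start with $\Gamma=G$, and let $\partial$ refer to $G$. While $\Gamma$ has
a cycle of length at most five, let $B$ be its vertex set. If the cycle
has length four and some other vertex of $\Gamma$ is adjacent to it, add
one such vertex to $B$. Take $B$ as a block, and delete from $\Gamma$ all
vertices of $B\cup\partial B$ that are still present.

The block spans at least $|B|$ edges, so
$|\partial B|\leq3|B|-2|B|=|B|\leq5$. If $|B|=3$, it saves three spins and
at most six vertices are deleted. If $|B|=4$, it has no neighbour in
$\Gamma$, so it saves at least three spins and four vertices are deleted.
If $|B|=5$, it saves at least four spins and at most ten vertices are
deleted. Each step therefore saves at least $2/5>8/21$ of a spin per
deleted vertex.

The final graph $\Gamma$ has girth at least six. Apply
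Proposition~\ref{prop:girth} to each component, and make each selected
vertex a block. The family is separated, as in the proof of
Proposition~\ref{prop:five-eighths}. Since $G$ is connected, a component
of $\Gamma$ can be cubic only if it equals $G$. At least $(8N-3)/21$ spins
are thus saved, which proves Eq.~\eqref{eq:main}. Exactness is
Corollary~\ref{cor:recovery}, and all tables have bounded size.

A block with at most three neighbours does not increase the number of
couplings. A block with $t\in\{4,5\}$ neighbours meets at least
$|B|+t\geq2t$ edges, and is replaced by at most $\binom{t+1}{2}\leq3t$
couplings. The total is at most $\frac32|E(G)|\leq9N/4$. An auxiliary spin
has degree at most five. At a kept spin, each original edge is replaced by
at most five couplings, so the degree is at most fifteen.

If $G$ has no cycle of length four or five, all blocks are triangles or
single vertices. The counts in the proof of
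Proposition~\ref{prop:five-eighths} then apply.
\end{proof}

The bound in Eq.~\eqref{eq:main} is smaller than $5N/8$ for all $N>24$. It
admits every connected cubic model with $N\leq21\Nchip/13$, a gain in
input size of more than $61.5\%$.

\section{Discussion}
\label{sec:discussion}

The worst-case capacity of pairwise elimination on cubic graphs is now
determined. Five-eighths of the spins always suffice, and there are models
that need them. The lower bound places no restriction on the degree or on
the number of couplings. Keeping the degree at most six and the coupling
count at most $3N/2$, as in~\cite{berloff}, therefore costs nothing in the
worst case.

Elimination is nevertheless not the best exact reduction. Removing a block
and then adding one spin gives a strictly better guarantee, and a ground
state can still be recovered by table lookup. The two upper bounds have
different costs. Proposition~\ref{prop:five-eighths} keeps the reduced
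model sparser, but its blocks come from an existence theorem, and we do
not claim an efficient way to find them. Proposition~\ref{prop:main} is
constructive, but it can raise the degree to fifteen and the coupling
count by half. In both cases the blocks depend only on the graph and can
be reused for all couplings. Neither result bounds the time taken by the
solver.

We do not know the best constant when auxiliary spins are allowed. The
replacement rule of Section~\ref{sec:blocks}, applied once with blocks of
bounded size, cannot give a constant below $0.546$. In a cubic graph of
large girth, such a block is a tree with $|B|+2$ neighbours. If it has at
most five neighbours, it is a path on one, two or three vertices, and it
saves one, one or two spins, respectively. The total saving is then at
most the independence number, and the least independence ratio of cubic
graphs of any prescribed minimum girth is at most $0.454$~\cite{balogh}.
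Whether some other efficient exact reduction can always halve the spin
count remains open.

\section{Methods}
\label{sec:methods}

We prove Proposition~\ref{prop:girth}. Induction on a linear function of
the vertex and edge counts, strengthened outside a few exceptional
classes, is the usual method for triangle-free
graphs~\cite{staton,fraughnaugh,cgj}. The step specific to our proof is
Case~6. It shows that one can always avoid leaving only exceptional
components, unless the graph has fifteen vertices and a large independent
set.

\subsection{The induction and its moves}
\label{sec:moves}

For a graph $\Gamma$ with $n$ vertices and $m$ edges, put
$\Phi(\Gamma)=11n-2m$. Call a connected subcubic graph \emph{paired} if
its minimum degree is two and every vertex of degree two has exactly one
neighbour of degree two. A paired graph has even order: its vertices of
degree two are matched, and the number of vertices of degree three is
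even. Write $K_2$ for a single edge and $C_7$ for the $7$-cycle, and
define
\begin{equation}
b(\Gamma)=
\begin{cases}
0,&\Gamma\text{ is paired or }\Gamma=C_7,\\
1,&\Gamma=K_2,\\
2,&\text{otherwise}.
\end{cases}
\end{equation}
We show by induction on $n$ that every connected subcubic graph $\Gamma$
of girth at least six that is not cubic has an independent set $I$ with
\begin{equation}
\label{eq:induction}
21|I|\geq\Phi(\Gamma)+b(\Gamma).
\end{equation}

A \emph{move} is a pair $(S,X)$, where $S$ is a nonempty independent set
and $X$ contains $S$ and all its neighbours. If $e(X)$ edges have at least
one end in $X$, the \emph{gain} of the move is
\begin{equation}
g=21|S|-11|X|+2e(X).
\end{equation}
Every component $K$ of $\Gamma-X$ has lost an edge to $X$, so it is not
cubic and the induction hypothesis applies to it. The union of $S$ with
the sets obtained for these components is an independent set $I$, and
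$21|I|\geq\Phi(\Gamma)+g+\sum_Kb(K)$. It is therefore enough to find a
move with
\begin{equation}
\label{eq:goal}
g+\sum_Kb(K)\geq b(\Gamma).
\end{equation}
This holds whenever the left side is at least two.

\subsection{Choosing a move}
\label{sec:cases}

In each case we assume that no earlier case applies.

\paragraph{Case 1: a vertex of degree at most one.}
Let $S$ consist of this vertex, and let $X=S\cup\partial S$. If the vertex
is isolated, then $g=10$. If its neighbour has degree $d$, then $g=2d-1$.
This equals one when $\Gamma=K_2$ and is at least three otherwise.

\paragraph{Case 2: $\Gamma$ is a cycle.}
Let $S$ be a largest independent set and $X=V(\Gamma)$. Then
$g=21\lfloor n/2\rfloor-9n$. This is zero for $n=7$ and at least three for
every other $n\geq6$.

\paragraph{Case 3: a $7$-cycle has exactly $j\in\{1,2\}$ vertices of degree three.}
Let $X$ be the vertex set of the cycle, which has no chord. Its vertices
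of degree two number at least five and induce a union of paths. Three of
them therefore form an independent set $S$, and
$g=63-77+2(7+j)=2j\geq2$.

\paragraph{Path moves.}
From now on, the vertices of degree two induce a nonempty union of
disjoint paths. We call these paths \emph{threads}. Let $k\in\{1,2\}$, and
let $x_1,\ldots,x_{2k-1}$ be consecutive vertices of a thread. Extend them
at both ends to $x_0,x_1,\ldots,x_{2k}$. By the girth condition, these
vertices are distinct and induce a path. The \emph{path move} takes
$X=\{x_0,\ldots,x_{2k}\}$ and lets $S$ be the $k$ vertices of odd index.
Here $e(X)=2k-2+\deg x_0+\deg x_{2k}$, so
\begin{equation}
\label{eq:path}
g=3k-15+2(\deg x_0+\deg x_{2k}).
\end{equation}

\emph{A path move never leaves a component $C_7$.} Indeed, a vertex
outside a $7$-cycle has at most one neighbour on it, since two neighbours
would give a cycle of length at most five. Only $x_0$ and $x_{2k}$ have
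neighbours outside $X$. Such a component would thus have one or two
vertices of degree three in $\Gamma$, and Case~3 would apply.

\paragraph{Case 4: a thread has three vertices or at least five.}
Use the path move on its first three vertices. If the thread has exactly
three, then $g=3$. If it has at least five, then $g=1$, and its fifth
vertex has degree at most one in $\Gamma-X$. The component $K$ of that
vertex has $b(K)\geq1$, so Eq.~\eqref{eq:goal} holds.

\paragraph{Case 5: every thread has two or four vertices.}
The numbers of vertices of degree two and of degree three are both even,
so $n$ is even. A path move removes an odd number of vertices and leaves a
component $K$ of odd order. This component is not paired and is neither
$K_2$ nor $C_7$, so $b(K)=2$.

If some thread has four vertices, the path move on its first three has
$g=1$, which is enough. Otherwise $\Gamma$ is paired and $b(\Gamma)=0$.
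The path move on any one vertex of degree two has $g=-2$, and
Eq.~\eqref{eq:goal} holds again.

\paragraph{Case 6: a thread has one vertex.}
This is the only remaining possibility. Call a vertex \emph{lone} if it
has degree two and both its neighbours have degree three. The path move on
a lone vertex $v$ has $g=0$. Let $\Gamma_v$ be the graph that it leaves,
and let $T_v$ be the set of vertices at distance two from $v$. By the
girth condition, $T_v$ consists of four mutually nonadjacent vertices.
Each of them loses exactly one edge, and no other remaining vertex loses
any. No component of $\Gamma_v$ is $K_2$, since both its vertices would
lie in $T_v$.

If, for some lone vertex $v$, a component $K$ of $\Gamma_v$ is not paired,
then $b(K)=2$ and we use the move on $v$. So suppose that for \emph{every}
lone vertex $v$, all components of $\Gamma_v$ are paired. We determine the
structure of $\Gamma$.

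Fix a lone vertex $v$. Each $t\in T_v$ has degree two in $\Gamma_v$ and
degree three in $\Gamma$. Every vertex of degree two in $\Gamma_v$ has a
unique neighbour of degree two there, which we call its partner. The
partner $u$ of a vertex $t\in T_v$ is not in $T_v$, so it has degree two
in $\Gamma$. Its other neighbour has degree three, and hence $u$ is lone
in $\Gamma$. Conversely, let $u\neq v$ be lone in $\Gamma$. Since it has
degree two in $\Gamma$, it is neither a neighbour of $v$ nor a member of
$T_v$. It thus shares no neighbour with $v$ and has degree two in
$\Gamma_v$. Its partner has degree three in $\Gamma$, and so belongs to
$T_v$.

Taking partners is therefore a bijection between $T_v$ and the lone
vertices other than $v$. Since $v$ was arbitrary, we obtain three facts:
\begin{enumerate}
\item[(i)] There are exactly five lone vertices, and their neighbours form
five disjoint pairs.
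\item[(ii)] Exactly one edge joins any two of these pairs.
\item[(iii)] Each of these ten vertices has its two other neighbours among
the ten.
\end{enumerate}
For (ii), note that a lone vertex $u\ne v$ has exactly one neighbour in
$T_v$, and that this neighbour is adjacent to exactly one neighbour of
$v$. Fact (iii) holds because every vertex of $T_v$ is adjacent to a lone
vertex.

As $\Gamma$ is connected, it has $15$ vertices and $20$ edges. The ten
vertices of degree three induce a union of cycles, which must be a single
$10$-cycle by the girth condition. Label it in order by the integers
modulo ten. The two vertices of each pair are at distance four or five on
this cycle, again by the girth condition.

Among any three pairs at distance five, two would have the form
$\{i,i+5\}$ and $\{i+1,i+6\}$, contrary to (ii). Thus at least three pairs
are at distance four, and each of these has labels of equal parity. The
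five pairs partition five even and five odd labels, so there are as many
even--even pairs as odd--odd pairs. Hence two pairs are even--even. Their
two lone vertices and the five odd vertices of the cycle form an
independent set $S$ of size seven. With $X=V(\Gamma)$, the gain is
$g=147-165+40=22$. This completes the proof of Eq.~\eqref{eq:induction}.

\subsection{Cubic graphs and running time}
\label{sec:finish}

Since $b(\Gamma)\geq0$ and $2m\leq3n$, Eq.~\eqref{eq:induction} gives the
first bound of Proposition~\ref{prop:girth}. If $\Gamma$ is cubic, then
$n$ is even. Delete any vertex $v$. No component of $\Gamma-v$ is cubic,
and
\[
\Phi(\Gamma-v)=11(n-1)-2\left(\frac{3n}{2}-3\right)=8n-5 .
\]
Some component $K$ has odd order. It is not $C_7$, because only three
vertices of $\Gamma-v$ have degree two. Hence $b(K)=2$, and summing
Eq.~\eqref{eq:induction} over the components gives $21|I|\geq8n-3$.

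The choice of move depends only on the current graph. Cases~1--5 are
recognized in linear time by inspecting degrees, threads and
neighbourhoods of bounded radius. Case~6 needs one linear-time test for
each lone vertex. Every move deletes at least one vertex, and the
recursion continues on disjoint components. There are at most $n$ moves,
so the total time is $\mathcal O(n^3)$. This proves
Proposition~\ref{prop:girth}.\hfill$\square$

\end{document}
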